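# A Note on Exactly Orthogonal and Globally Lipschitz Matrix Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise stability bounds for Muon and FedMuon require a Lipschitz orthogonalization map. The known globally Lipschitz maps shrink small singular values, so their outputs are not orthogonal. We ask whether this sacrifice is necessary. For every shape $d\times q$ with $d\ge q$ and every $L>0$, we construct a random map that, for every seed, has orthonormal columns and is globally $L$-Lipschitz. Its expected inner product with the input $M$ falls short of the nuclear norm $\|M\|_*$ by at most $O(q/L)$ if $d>q$, and by at most $2q/L+\|M\|_*/q$ if $d=q$. The order $q/L$ is optimal even without orthogonality. The extra term for square matrices has the optimal constant and is caused only by the sign of the determinant. No deterministic map has these properties. As a consequence, FedMuon with exactly orthogonal local directions satisfies a high-probability risk-gap bound with no spectral gap and no exceptional set of seeds.

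## 1 Introduction

Muon [2] replaces a momentum matrix $M$ by its polar factor $\operatorname{msign}(M)$, which is discontinuous at rank-deficient matrices. Chang, Shi, Zhang, Li and Zhang [1] prove a generalization bound for federated Muon under a Lipschitz condition on the orthogonalization map. They meet this condition in two ways.

The first gives up orthogonality: smoothed polar maps and normalized Newton–Schulz maps are globally Lipschitz but shrink small singular values. The second gives up continuity: the exact sign is kept, and its singularities are avoided by a spectral-gap assumption or by Gaussian noise. With Gaussian noise, the resulting Lipschitz constant grows with the dimension, the number of calls and the inverse failure probability.

The condition in [1] allows the map to be random. This raises a question: **can a random map be exactly orthogonal, globally Lipschitz for every seed, and still accurate?** The scalar obstruction in [1] suggests that it cannot, since a continuous map from $\mathbb R$ to $\{\pm1\}$ is constant.

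We show that it can, and we determine the optimal accuracy for every shape. For non-square matrices, exact orthogonality costs only a constant factor. For $q\times q$ matrices it costs, in addition, a $1/q$ fraction of the nuclear norm. The scalar obstruction is the case $q=1$.

**Contributions.**

- We give a closed-form orthogonal rule that is Lipschitz in every Schatten norm, with no dimension factor. It has optimal-order accuracy unless the two dimensions differ by one or two.
- We handle those two shapes with a second rule, which takes values in the rotation group. It also shows that the determinant is the only obstruction for square matrices.
- We prove matching lower bounds, and show that every accurate deterministic orthogonal rule has jumps of size $\sqrt q$.
- We obtain a FedMuon bound for exactly orthogonal updates. At equal accuracy, its Lipschitz constant improves on that of the Gaussian-smoothed sign in [1] by a factor of order $\sqrt{qd}\,T_{\rm sign}/\alpha$. Here $T_{\rm sign}$ is the number of calls and $\alpha$ is the failure probability there.

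## 2 Related Work

The closest work is [1], which supplies the Lipschitz condition, the stability recursion and the risk bound that we use. MiMuon [3] analyzes single-machine Muon through a singular-value separation parameter. Jiang, Mhammedi, Mohri and Mokhtari [4] study deterministic and Gaussian smoothings of the nuclear norm, the latter for $d\ge q+2$. Their Gaussian smoothness bound concerns the *mean* of the perturbed sign, which is not orthogonal. The smooth spectral maps of [5] are not orthogonal either. To our knowledge, no accurate rule was previously known to be both orthogonal and globally Lipschitz.

Our starting point, the matrix Möbius transformation, is classical. It maps Haar measure to Hua's Poisson kernel [6], and Harris [7] used it to prove the Russo–Dye theorem. Béri [8] treats the corresponding kernel on the real orthogonal group. What we add is a parametrization by $M$ that is Lipschitz for every seed, and the corrections needed for nearly square matrices. Lemma B.1 is a matrix-argument form of a known ratio formula for characteristic polynomials [9]. It follows from standard invariant theory, and we claim no novelty for it.

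Related themes appear elsewhere. Jekel [10] uses Haar unitaries to contract the unitary group of a II$_1$ factor. Dym, Lawrence and Siegel [11] find topological obstructions to continuous canonicalization. Kumabe and Yoshida [12] design randomized algorithms that are Lipschitz in expectation.

## 3 Setup

After transposing if necessary, the parameter lies in $\mathbb R^{d\times q}$ with $d\ge q$. Let $\mathrm{St}(d,q)=\{O:O^\top O=I_q\}$.

A *rule* is a jointly measurable family of maps $\mathrm{Orth}_\omega$ from $\mathbb R^{d\times q}$ to the operator-norm unit ball, indexed by a random seed $\omega$. It is *orthogonal* if all its values lie in $\mathrm{St}(d,q)$. It is *$L$-Lipschitz* if
$$\|\mathrm{Orth}_\omega(M)-\mathrm{Orth}_\omega(M')\|_F\le L\|M-M'\|_F\qquad\text{for all }\omega,M,M'.$$
We measure accuracy by the *deficit*
$$\operatorname{def}(M):=\|M\|_*-\mathbb E_\omega\langle M,\mathrm{Orth}_\omega(M)\rangle\ge0 .$$

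**Remark 3.1.** The deficit is the quantity that enters descent estimates. Suppose $f(X+H)\le f(X)+\langle\nabla f(X),H\rangle+\frac\Lambda2\|H\|_{\rm op}^2$ for all $H$. Duality of the nuclear and operator norms gives
$$\mathbb Ef(X-\eta\,\mathrm{Orth}_\omega(M))\le f(X)-\eta\|\nabla f(X)\|_*+\eta\operatorname{def}(M)+2\eta\|M-\nabla f(X)\|_*+\tfrac\Lambda2\eta^2 .$$

### 3.1 Algorithm and Orthogonalization Maps

> **Algorithm 1: Möbius orthogonalization**
>
> **Input:** $M\in\mathbb R^{d\times q}$, $L>0$, and a seed $U$ uniform on $\mathrm{St}(d,q)$.
>
> 1. Set $\gamma=2/L$ and $C=M\big(\gamma I+(\gamma^2I+M^\top M)^{1/2}\big)^{-1}$.
> 2. Return $C+(I-CC^\top)^{1/2}\,U\,(I+C^\top U)^{-1}(I-C^\top C)^{1/2}$.

The matrix $C$ is a smoothed polar factor. The second term completes it to a matrix with orthonormal columns.

We use FedMuon in the form analyzed in [1]. There are $N$ clients and $R$ rounds. In round $s$, a set $\mathcal C_s$ of $K$ clients starts from the server's model and momentum. Each performs $E$ steps
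$$M\leftarrow\beta M+(1-\beta)\nabla\widehat F_i(X),\qquad X\leftarrow X-\eta\,\mathrm{Orth}_\omega(M),$$
with $\beta\in[0,1]$, $\eta\geq 0$ and a fresh seed at every call. The server then averages models and momenta.

Here $\widehat F_i$ is the mean of the loss $\ell$ over the $n_i$ samples of client $i$, and $F_i$ is its population version. For weights $p_i>0$ summing to one, put $F=\sum p_iF_i$, $\widehat F_S=\sum p_i\widehat F_i$, $n=\sum n_i$ and $n_{\rm eff}^{-1}=\sum p_i^2/n_i$.

## 4 Theory

### 4.1 Assumptions

Only Corollary 4.5 needs assumptions.

**Assumption 4.1.** All samples are independent, and those of each client are identically distributed. The initialization and the participation schedule are fixed. The seeds are independent of each other and of the data.

**Assumption 4.2.** The loss takes values in $[0,B_\ell]$. In Frobenius norm it is $L_\ell$-Lipschitz, and its gradient is $L_g$-Lipschitz and bounded by $G_{\max}$.

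### 4.2 The Price of Exact Orthogonality

Below, $C_\star$ denotes an absolute constant.

**Theorem 4.1.** For all $d\ge q\ge1$ and $L>0$, there is an orthogonal $L$-Lipschitz rule such that, for every $M$,
$$\operatorname{def}(M)\le C_\star\frac qL+\mathbf 1\{d=q\}\frac{\|M\|_*}{q}.\tag{1}$$
If $d=q$ or $d\ge q+3$, Algorithm 1 is such a rule, with $C_\star$ replaced by $2$ and $6$ respectively. Every realization of Algorithm 1 is also $3L$-Lipschitz in every Schatten norm, including the operator and nuclear norms.

When $d-q\in\{1,2\}$, the deficit of Algorithm 1 is unbounded (Remark B.1). These shapes follow from the next result by padding with zero columns.

**Theorem 4.2.** For all $d\ge1$ and $L>0$, there is an $L$-Lipschitz rule on $\mathbb R^{d\times d}$ with values in $SO(d)$ such that
$$\operatorname{def}(M)\le C_\star\, d/L\qquad\text{whenever }\det M\ge0 .$$

Thus the second term of (1) disappears once the sign of the determinant is known. In general, both terms are necessary, and so is the randomness.

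**Theorem 4.3.** Let $r>0$.

1. Every $L$-Lipschitz rule, orthogonal or not, has an input with $\|M\|_{\rm op}\le r$ and $\operatorname{def}(M)\ge\frac q4\min\{r,1/L\}$.
2. If $d=q$, every orthogonal rule with continuous realizations has an input with $\|M\|_{\rm op}=r$ and $\operatorname{def}(M)\ge r=\|M\|_*/q$.
3. Suppose a deterministic map $f:\mathbb R^{d\times q}\to\mathrm{St}(d,q)$ satisfies $\inf_M\langle M,f(M)\rangle>-\infty$, as it must if (1) holds. Then for every $\epsilon>0$ there are $M,M'$ with $\|M-M'\|_F<\epsilon$ and $\|f(M)-f(M')\|_F\ge\sqrt q$.

Part 3 extends the discontinuity behind the scalar obstruction of [1] to every shape and every accurate deterministic orthogonal rule.

**Corollary 4.4.** With the infimum taken over orthogonal $L$-Lipschitz rules, and up to absolute constants,
$$\inf\ \sup_{\|M\|_{\rm op}\le r}\operatorname{def}(M)\ \asymp\ q\min\{r,1/L\}+r\,\mathbf 1\{d=q\}.$$

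### 4.3 Finite-Horizon Risk-Gap Bound

The amplification factors of [1] are
$$\mathbf A=\begin{pmatrix}1+\eta L(1-\beta)L_g&\eta L\beta\\(1-\beta)L_g&\beta\end{pmatrix},\qquad\mathbf b=(1-\beta)\begin{pmatrix}\eta L\\1\end{pmatrix},$$
$$Y_i=\frac1K\sum_{s=0}^{R-1}\mathbf 1\{i\in\mathcal C_s\}\sum_{k=0}^{E-1}\mathbf e_1^\top\mathbf A^{E(R-1-s)+k}\mathbf b .$$
Set $\varepsilon_i=\min\{B_\ell,\,2G_{\max}L_\ell Y_i/n_i\}$.

**Corollary 4.5.** Run FedMuon with the rule of Theorem 4.1, under Assumptions 4.1 and 4.2. Every local direction lies in $\mathrm{St}(d,q)$ and satisfies (1) conditionally on the past. For every realization of the seeds and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample, the final model obeys
$$F(X^R)-\widehat F_S(X^R)\le2\sum_ip_i\varepsilon_i+C_{\rm hp}\left[\Big(\frac{\sum_in_i\varepsilon_i^2}{n_{\rm eff}}\Big)^{1/2}\log(2n)\log\frac4\delta+B_\ell\sqrt{\frac{\log(4/\delta)}{n_{\rm eff}}}\right],\tag{2}$$
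where $C_{\rm hp}$ is an absolute constant.

**Remark 4.1 (Comparison with Gaussian smoothing).** For $\operatorname{msign}(M+\sigma H)$ with standard Gaussian $H$, [1, Appendix D] obtains (2) with $L$ replaced by a constant of order $\sqrt q\,REK/(\sigma\alpha)$, and with an extra failure probability $\alpha$.

To compare at equal accuracy, take $M=\sigma H'$ with $H'$ an independent copy of $H$. By symmetry, $\mathbb E\langle H',\operatorname{msign}(H+H')\rangle=\frac12\mathbb E\|H+H'\|_*$. The average deficit is therefore $(1-2^{-1/2})\sigma\,\mathbb E\|H\|_*$. Hölder's inequality and $\mathbb E\operatorname{tr}(H^\top H)^2=qd(q+d+1)$ give $\mathbb E\|H\|_*\ge q\sqrt{d/3}$.

Hence, if $d>q$ or $q\ge4$, accuracy (1) forces $\sigma=O(1/(L\sqrt d))$. The constant of [1] is then $\Omega(L\sqrt{qd}\,REK/\alpha)$, whereas ours is $L$.

Appendices A and B analyze the Möbius map. Appendix C proves Theorem 4.2, and Appendix D proves the remaining results.

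## 5 Conclusion

A stability analysis of Muon need not choose between exact orthogonality and global Lipschitz continuity. With a random seed, both hold at an accuracy that is optimal up to constants among all Lipschitz rules, apart from a $1/q$ fraction lost on square matrices. That loss is unavoidable because the orthogonal group has two components.

## References

[1] D. Chang, Q. Shi, L. Zhang, Y. Li, R. Zhang. A note on stability for orthogonalized matrix momentum with client sampling. arXiv:2606.01720, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] Huang et al. MiMuon. Preprint, 2026, as discussed in [1].

[4] R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

[5] D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, A. Beznosikov. Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling. arXiv:2605.31371, 2026.

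[6] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains.* AMS, 1963.

[7] L. A. Harris. Banach algebras with involution and Möbius transformations. *J. Funct. Anal.* 11, 1972.

[8] B. Béri. Generalization of the Poisson kernel to the superconducting random-matrix ensembles. *Phys. Rev. B* 79, 2009.

[9] J. B. Conrey, P. J. Forrester, N. C. Snaith. Averages of ratios of characteristic polynomials for the compact classical groups. *IMRN*, 2005.

[10] D. Jekel. The unitary group of a II$_1$ factor is SOT-contractible. arXiv:2508.05834, 2025.

[11] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[12] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.

[13] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[14] T. Ando, R. A. Horn, C. R. Johnson. The singular values of a Hadamard product: a basic inequality. *Linear Multilinear Algebra* 21, 1987.

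[15] F. Andersson, M. Carlsson, K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proc. AMS* 144, 2016.

[16] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16, 1995.

## Appendix A. Lipschitz-Controlled Möbius Orthogonalization

For $M\in\mathbb R^{d\times q}$ and $U\in\mathrm{St}(d,q)$, define
$$\mathcal H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\quad g=\exp\big(\tfrac12\operatorname{arsinh}\mathcal H\big),\quad\begin{pmatrix}P\\Q\end{pmatrix}=g\begin{pmatrix}U\\I_q\end{pmatrix},\quad\Phi_U(M)=PQ^{-1}.$$

**Lemma A.1.** For every $U$, the map $\Phi_U$ is well defined, smooth, and takes values in $\mathrm{St}(d,q)$. It is $2$-Lipschitz in Frobenius norm and $4\sqrt2$-Lipschitz in every Schatten norm.

*Proof.* Let $J=\operatorname{diag}(I_d,-I_q)$. Since $J\mathcal HJ=-\mathcal H$ and $\operatorname{arsinh}$ is odd, $JgJ=g^{-1}$. As $g$ is symmetric, $g^\top Jg=J$, and so
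$$P^\top P-Q^\top Q=U^\top U-I=0 .$$
If $Qx=0$, then $Px=0$, and invertibility of $g$ gives $x=0$. Thus $Q$ is invertible, and $O=PQ^{-1}$ satisfies $O^\top O=I$.

Differentiate in a direction $\dot M$ and put $\Xi=\dot gg^{-1}$. Then
$$\dot O=(\dot P-O\dot Q)Q^{-1}=\begin{pmatrix}I&-O\end{pmatrix}\Xi\begin{pmatrix}O\\I\end{pmatrix}.$$
Both outer factors have operator norm $\sqrt2$. Hence $\|\dot O\|\le2\|\Xi\|$ in every Schatten norm. Note that $\Xi$ does not depend on the seed.

Work in an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\sinh2\theta_a$. The Daleckii–Krein formula [13, Theorem V.3.3] expresses $\dot g$ through divided differences and gives $\Xi_{ab}=k_{ab}\dot{\mathcal H}_{ab}$, where
$$k_{ab}=\frac{(e^{\theta_a}-e^{\theta_b})e^{-\theta_b}}{\sinh2\theta_a-\sinh2\theta_b}=\frac{\operatorname{sech}(\theta_a+\theta_b)}{1+e^{\theta_b-\theta_a}} .$$
The last expression also covers $\theta_a=\theta_b$. These numbers are positive and $k_{ab}+k_{ba}\le1$. Since $\dot{\mathcal H}$ is symmetric,
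$$\|\Xi\|_F^2\le\tfrac12\|\dot{\mathcal H}\|_F^2=\|\dot M\|_F^2 .$$

For the other norms, write $k_{ab}=f_a(\theta_b)$ with $f_a(t)=\operatorname{sech}(\theta_a+t)/(1+e^{t-\theta_a})$. We have $\|f_a\|_{L^2}^2\le2$ and $\|f_a'\|_{L^2}\le\sqrt{2/3}+\sqrt2/4$, so $\|f_a\|_{H^1(\mathbb R)}\le2$. Moreover
$$k_{ab}=\big\langle f_a,\tfrac12e^{-|\cdot-\theta_b|}\big\rangle_{H^1},$$
and the second function has $H^1$ norm $2^{-1/2}$. Entrywise multiplication by a matrix $(\langle x_a,y_b\rangle)$ has norm at most $\max\|x_a\|\max\|y_b\|$ on every Schatten class [14]. Therefore $\|\Xi\|\le\sqrt2\|\dot{\mathcal H}\|\le2\sqrt2\|\dot M\|$. Integrating along segments proves both Lipschitz bounds. ∎

We use four consequences of the definition.

- **Equivariance.** $\Phi_{AUB^\top}(AMB^\top)=A\Phi_U(M)B^\top$ for orthogonal $A,B$.
- **Orientation.** $\Phi_U(0)=U$. By continuity, $\Phi_U$ takes values in $SO(d)$ if $U\in SO(d)$.
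- **Padding.** If $U$ consists of the first $q$ columns of $\bar U\in O(d)$, then $\Phi_U(M)$ consists of the first $q$ columns of $\Phi_{\bar U}((M\ \,0))$. Indeed, padding replaces $g$ by $g\oplus I$.
- **Diagonal form.** Let $d=q$ and $M=\operatorname{diag}(s_j)$ with $s_j=\sinh2\theta_j\ge0$. Put $c_j=\tanh\theta_j$, $w_j=1-c_j^2$, $C=\operatorname{diag}(c_j)$ and $D=\operatorname{diag}(\sqrt{w_j})$. Then $P=D^{-1}(U+C)$ and $Q=D^{-1}(I+CU)$.

In the diagonal form, the identity $U+C=C(I+CU)+D^2U$ gives
$$\Phi_U(M)=C+DZD,\qquad Z:=U(I+CU)^{-1}.\tag{3}$$
By equivariance and padding, Algorithm 1 therefore returns $\Phi_U(LM/2)$. We also record
$$s_jc_j=\sqrt{1+s_j^2}-1,\qquad s_jw_j=2c_j,\qquad\frac1{w_j}=\frac{1+\sqrt{1+s_j^2}}2,\qquad1-c_j\le w_j.\tag{4}$$

## Appendix B. Auxiliary Haar Moment Lemmas

Keep the notation of the diagonal form, in dimension $d$. With $u$ uniform on the unit sphere of $\mathbb R^d$, let
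$$\mu_j=\mathbb E\frac{u_j^2}{1-|Cu|^2},\qquad\mu_{ij}=\mathbb E\frac{u_i^2u_j^2}{(1-|Cu|^2)^2}.$$

**Lemma B.1.** Let $A=\operatorname{diag}(a_j)$. If $U$ is Haar on $O(d)$, then
$$\mathbb E\frac{\det(I+AU)}{\det(I+CU)}=\sum_j\mu_j(1-a_jc_j).$$
If $U$ is Haar on $SO(d)$, the right side has the additional term $\sum_j\mu_j(a_j-c_j)\prod_{i\ne j}a_i$.

*Proof.* Since $\|C\|_{\rm op}<1$, the ratio has the uniformly convergent expansion
$$\sum_{m,k}(-1)^k\operatorname{tr}\big[\Lambda^m(AU)\otimes\operatorname{Sym}^k(CU)\big].$$
Averaging $\Lambda^mU\otimes\operatorname{Sym}^kU$ over $O(d)$ gives the projection onto invariant vectors. View these vectors as equivariant polynomial maps $\mathbb R^d\to\Lambda^m\mathbb R^d$, homogeneous of degree $k$. Such a map is determined by its value at $e_1$, and that value is fixed by the sign changes of coordinates $2,\dots,d$. This leaves three cases.

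- For $m\ge2$, there are no nonzero invariants.
- For $m=0$, the degree $k$ is even and the projection is $f\mapsto(\mathbb Ef(u))|x|^k$. The operator $\operatorname{Sym}^kC$ sends $f(x)$ to $f(Cx)$, so the expected trace is $\mathbb E|Cu|^k$.
- For $m=1$, the degree $k$ is odd and the projection is $f\mapsto\mathbb E\langle f(u),u\rangle\,|x|^{k-1}x$. The operator $A\otimes\operatorname{Sym}^kC$ sends $f(x)$ to $Af(Cx)$, so the expected trace is $\mathbb E\big[|Cu|^{k-1}\langle ACu,u\rangle\big]$.

Summing gives $\mathbb E\big[(1-\langle ACu,u\rangle)/(1-|Cu|^2)\big]$, which is the first claim.

Haar measure on $SO(d)$ has density $1+\det U$ with respect to Haar measure on $O(d)$. For invertible $A$,
$$\det U\,\det(I+AU)=\det(U+A)=\det A\,\det(I+A^{-1}U).$$
Apply the first claim to $A^{-1}$, and extend to singular $A$ by continuity. ∎

For $A=C+\operatorname{diag}(b_j)$, the ratio in Lemma B.1 equals $\det(I+\operatorname{diag}(b_j)Z)$. Comparing coefficients in $b$ thus gives the expected principal minors of $Z$.

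**Lemma B.2.** For $U$ uniform on $\mathrm{St}(d,q)$, the rule $\Phi_U$ satisfies
$$\operatorname{def}(M)\le q+\frac{\|M\|_*}q\quad\text{if }d=q,\qquad\operatorname{def}(M)\le q+\frac{2q}{d-q-2}\quad\text{if }d\ge q+3 .$$

*Proof.* By equivariance and padding, take $M=\operatorname{diag}(s_j)$ of size $d$, with $s_j=0$ for $j>q$, and take $U$ Haar on $O(d)$. The coefficient of $b_j$ gives $\mathbb EZ_{jj}=-c_j\mu_j$. By (3) and (4),
$$\operatorname{def}(M)=\sum_{j\le q}\Big(s_j+1-\sqrt{1+s_j^2}\Big)+2\,\mathbb E\frac{|Cu|^2}{1-|Cu|^2}.\tag{5}$$
The first sum lies in $[0,q]$.

If $d=q$, apply Jensen's inequality to $x/(1-x)$ with weights $u_j^2$. The last term of (5) is then at most
$$\frac2q\sum_j\frac{c_j^2}{w_j}=\frac1q\sum_js_jc_j\le\frac{\|M\|_*}q .$$
If $d\ge q+3$, replace $c_1,\dots,c_q$ by $1$. The last term is then at most $2\,\mathbb E[\chi_q^2/\chi_{d-q}^2]=2q/(d-q-2)$, where the chi-square variables are independent. ∎

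**Remark B.1.** If $d-q\in\{1,2\}$, then $\mathbb E[1/\chi^2_{d-q}]=\infty$. By monotone convergence, (5) tends to infinity as $s_1,\dots,s_q\to\infty$. So Algorithm 1 does not satisfy (1) for these shapes.

The next lemma locates the remaining error. For a rotation seed and two equal smallest singular values, either the error is already small, or the excess comes from outcomes close to the correct answer.

**Lemma B.3.** Let $d\ge2$ and $0\le s_1=s_2\le s_3\le\dots\le s_d$. Let $U$ be Haar on $SO(d)$ and $O=\Phi_U(\operatorname{diag}(s_j))$. Put
$$\lambda_j=1-O_{jj},\qquad h=\sum_{i\ge3}\lambda_i,\qquad w=w_1=w_2,\qquad T=\sum_{i\ge3}w_i .$$

(a) If $T\ge2w/5$, then $\mathbb E\lambda_j\le7w_j$ for all $j$.

(b) If $T\le w$, then $\mathbb E\lambda_j\le4w_j$ for $j\le2$, and $\mathbb E[\lambda_jh]\le12w_j$ for $j\ge3$.

*Proof.* Let $W=2w+T$, $\kappa_j=\prod_{k\ne j}c_k$ and $\kappa_{ij}=\prod_{k\ne i,j}c_k$. By (4), $c_j-\kappa_j\le1-\kappa_j\le W$. Lemma B.1 gives
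$$\mathbb EZ_{jj}=-(c_j-\kappa_j)\mu_j,\qquad\mathbb E[Z_{ii}Z_{jj}-Z_{ij}Z_{ji}]=\kappa_{ij}(\mu_i+\mu_j)\quad(i\ne j).$$
Differentiate the first identity in $c_i$, using $\partial_{c_i}Z_{jj}=-Z_{ji}Z_{ij}$ and $\partial_{c_i}\mu_j=2c_i\mu_{ij}$. Together with the second identity, this yields
$$\mathbb E[Z_{ii}Z_{jj}]=2c_i(c_j-\kappa_j)\mu_{ij}+\begin{cases}\kappa_{ij}\mu_i,&i\ne j,\\ \mu_i,&i=j.\end{cases}$$
In both cases the right side is at most $2W\mu_{ij}+\mu_i$.

By (3), $\lambda_j-(1-c_j)=-w_jZ_{jj}$. Since $\lambda_j\ge0$ and $0\le 1-c_j\le w_j$, it follows that $\lambda_i\lambda_j\le w_iw_jZ_{ii}Z_{jj}+w_i\lambda_j+w_j\lambda_i$. Hence
$$\mathbb E\lambda_j\le w_j(1+W\mu_j),\qquad\mathbb E[\lambda_i\lambda_j]\le w_iw_j\big(2+\mu_i+W(\mu_i+\mu_j)+2W\mu_{ij}\big).\tag{6}$$

Because $1-|Cu|^2=\sum_kw_ku_k^2$, we may compute $\mu_j$ and $\mu_{ij}$ with this denominator and a standard Gaussian vector $\zeta$ in place of $u$. Clearly $\mu_j\le1/w_j$. Since $w_k\le w$, we also have $1+2tw_k\ge(1+2tw)^{w_k/w}$. Thus, if $T>0$,
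$$\mu_j=\int_0^\infty\frac{\prod_k(1+2tw_k)^{-1/2}}{1+2tw_j}\,dt\le\int_0^\infty(1+2tw)^{-W/(2w)}\,dt=\frac1T .$$
In case (a), $W/T\le6$, and the claim follows from (6).

In case (b), $W\le3w\le3$, which gives the claim for $j\le2$. For $j\ge3$, let $B=\sum_{i\ge3}w_i\zeta_i^2$. The variable $\zeta_1^2+\zeta_2^2$ is independent of $(\zeta_j,B)$ and has density at most $1/2$. Therefore
$$\sum_{i\ge3}w_i\mu_{ij}\le\mathbb E\left[\zeta_j^2\int_0^\infty\frac{B\,dx}{2(wx+B)^2}\right]=\frac1{2w}.$$
Summing (6) over $i\ge3$ gives $\mathbb E[\lambda_jh]\le w_j(2T+1+2W+W/w)\le12w_j$. ∎

## Appendix C. The Rotation-Valued Rule

*Proof of Theorem 4.2.* By rescaling the input, it suffices to construct a rule with an absolute Lipschitz constant and deficit $O(d)$. For $d=1$, use the constant $1$. Assume $d\ge2$, and write
$$M=A\operatorname{diag}(s_1,\dots,s_d)B^\top,\qquad A,B\in SO(d),\qquad|s_1|\le s_2\le\dots\le s_d .$$
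Then $\det M\ge0$ exactly when $s_1\ge0$. Let $a_j,b_j$ be the columns of $A,B$.

**Step 1: equalizing the two smallest singular values.** Set
$$\Gamma(M)=(s_2-|s_1|)\,a_1b_1^\top .$$
On the open set $\{s_2>|s_1|\}$, the vectors $a_1,b_1$ are eigenvectors of $MM^\top$ and $M^\top M$ for a simple eigenvalue. Their relative sign is fixed by $a_1^\top\operatorname{cof}(M)b_1=s_2\cdots s_d>0$, where $\operatorname{cof}$ is the cofactor matrix. So $a_1b_1^\top$ is well defined and smooth there.

In the bases $A,B$, first-order eigenvector perturbation gives
$$|\dot b_1|^2=\sum_{j\ge2}\frac{(s_j\dot M_{j1}+s_1\dot M_{1j})^2}{(s_j^2-s_1^2)^2}\le\frac{\|\dot M\|_F^2}{(s_2-|s_1|)^2},$$
and the same bound holds for $\dot a_1$. The function $s_2-|s_1|$ is $2$-Lipschitz. Hence $\Gamma$ is $4$-Lipschitz along every segment on which it does not vanish.

The map $\Gamma$ is continuous everywhere, because $\|\Gamma\|_F=s_2-|s_1|$. Cutting an arbitrary segment at its first and last zeros of $\Gamma$ shows that $\Gamma$ is globally $4$-Lipschitz.

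Let $U$ be Haar on $SO(d)$ and put
$$O=\Phi_U(M+\Gamma(M)).$$
This map takes values in $SO(d)$ and is $10$-Lipschitz. If $s_1\ge0$, then $M+\Gamma(M)=A\operatorname{diag}(s_2,s_2,s_3,\dots,s_d)B^\top$, so Lemma B.3 applies to $A^\top OB$.

**Step 2: removing small errors.** If $d=2$, output $O'=O$. Otherwise, on the open set $\Omega=\{s_3-s_2>1\}$, define
$$V=\sum_{j\ge3}a_jb_j^\top,\qquad O^\sharp=V+(I-VV^\top)\,O\,(I-V^\top V),\qquad\rho=\|OV^\top V-V\|_F .$$
Near any point of $\Omega$, the matrix $V$ is obtained from $M$ by applying to the singular values a fixed $1$-Lipschitz function that vanishes at zero. Such maps are $1$-Lipschitz in Frobenius norm [15]. All factors above have operator norm at most one. So $O^\sharp$ and $\rho$ are locally Lipschitz on $\Omega$ with absolute constants.

In the bases $A,B$, the matrix $O^\sharp$ is the direct sum of the leading $2\times2$ block of $O$ and $I_{d-2}$. The two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms, so $\|O^\sharp-O\|_F\le\sqrt2\rho$.

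With $[x]=\min\{1,\max\{0,x\}\}$, set
$$\chi=[s_3-s_2-2]\,[2-8\rho],\qquad\widehat O=O+\chi\,(O^\sharp-O),\qquad O'=\operatorname{msign}(\widehat O),$$
where $\widehat O=O$ outside $\Omega$. The output of the rule is $O'$.

The correction $\widehat O-O$ vanishes when $\rho\ge1/4$, so its Frobenius norm is always below $1/2$. The product rule shows that it is locally Lipschitz on $\Omega$ with an absolute constant. It vanishes on the open set $\{s_3-s_2<2\}$, which together with $\Omega$ covers the whole space. Hence $\widehat O$ is globally Lipschitz with an absolute constant, and it satisfies $\sigma_{\min}(\widehat O)\ge1/2$ and $\det\widehat O>0$.

For invertible square matrices, Li's inequality [16] states
$$\|\operatorname{msign}X-\operatorname{msign}X'\|_F\le\frac{2\|X-X'\|_F}{\sigma_{\min}(X)+\sigma_{\min}(X')}.$$
Thus, for every seed, $O'$ takes values in $SO(d)$ and has an absolute Lipschitz constant.

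**Step 3: accuracy.** Fix $M$ with $s_1\ge0$ and work in the bases $A,B$. Let $w_j,w,T,\lambda_j,h$ be as in Lemma B.3 for the singular values $(s_2,s_2,s_3,\dots,s_d)$. By (4), $s_jw_j\le2$ for all $j$. Put
$$\lambda'_j=1-O'_{jj}=\tfrac12|(O'-I)e_j|^2 .$$
Since $\operatorname{def}(M)=\sum_js_j\,\mathbb E\lambda_j'$, it suffices to prove $\mathbb E\lambda'_j=O(w_j)$. For $d=2$ this is Lemma B.3(b), so assume $d\ge3$.

Let $\Delta=\widehat O-I$. Each entry of $\Delta$ is the corresponding entry of $O-I$ times a number in $[0,1]$. Also $|(O^\top-I)e_j|=|(O-I)e_j|=\sqrt{2\lambda_j}$. Hence $|\Delta e_j|$ and $|\Delta^\top e_j|$ are both at most $\sqrt{2\lambda_j}$.

The polar decomposition of $\widehat O$ and the identity $\widehat O^\top\widehat O-I=\widehat O^\top\Delta+\Delta^\top$ give
$$O'-I=\Delta-O'\big(I+(\widehat O^\top\widehat O)^{1/2}\big)^{-1}\big(\widehat O^\top\Delta+\Delta^\top\big).$$
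As a convex combination of contractions, $\widehat O$ has operator norm at most one. Therefore $|(O'-I)e_j|\le3\sqrt{2\lambda_j}$, that is,
$$\lambda_j'\le9\lambda_j\qquad\text{for all }j.\tag{7}$$

If $T\ge2w/5$, then (7) and Lemma B.3(a) give $\mathbb E\lambda'_j\le63w_j$.

Suppose instead that $T<2w/5$. Then $s_3-s_2>3$, since otherwise (4) would give $1/w_3\le1/w+3/2\le5/(2w)$, contradicting $w_3\le T$. So the first factor of $\chi$ equals one.

We have $\rho^2=2h$. If $h\le1/128$, then $\chi=1$ and $\widehat O=O^\sharp$, so $\lambda'_j=0$ for all $j\ge3$. By (7) and Lemma B.3(b),
$$\mathbb E\lambda'_j\le9\cdot128\,\mathbb E[\lambda_jh]\le13824\,w_j\quad(j\ge3),\qquad\mathbb E\lambda'_j\le36\,w_j\quad(j\le2).$$
This completes the proof. ∎

## Appendix D. Main Bound, Lower Bounds and Corollaries

*Proof of Theorem 4.1.* Algorithm 1 returns $\Phi_U(LM/2)$, so Lemma A.1 gives orthogonality and the Lipschitz bounds. Its deficit at $M$ is $2/L$ times the deficit of $\Phi_U$ at $LM/2$. Lemma B.2 then gives (1), with the stated constants, for $d=q$ and for $d\ge q+3$.

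If $d-q\in\{1,2\}$, apply Theorem 4.2 to the square matrix $(M\ \,0)$, whose determinant is zero, and keep the first $q$ columns of the output. This rule is orthogonal and $L$-Lipschitz. Its deficit is $O(d/L)=O(q/L)$, because $d\le3q$. ∎

*Proof of Theorem 4.3.* (1) Fix $V\in\mathrm{St}(d,q)$ and let $s=\min\{r,1/(2L)\}$. By Cauchy–Schwarz and the Lipschitz condition,
$$\operatorname{def}(sV)+\operatorname{def}(-sV)=2sq-s\,\mathbb E\langle V,\mathrm{Orth}_\omega(sV)-\mathrm{Orth}_\omega(-sV)\rangle\ge2sq(1-Ls)\ge sq .$$
One of the two deficits is at least $sq/2\ge\frac q4\min\{r,1/L\}$.

(2) Choose $V_\pm\in O(q)$ with determinants $\pm1$. For each seed, $\det\mathrm{Orth}_\omega$ is constant by continuity. So one of the orthogonal matrices $V_\pm^\top\mathrm{Orth}_\omega(rV_\pm)$ has determinant $-1$. It then has the eigenvalue $-1$, and its trace is at most $q-2$. Therefore $\operatorname{def}(rV_+)+\operatorname{def}(rV_-)\ge2r$.

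(3) Suppose the conclusion fails for some $\epsilon$. Then, whenever $\|M-M'\|_F<\epsilon$,
$$\langle f(M),f(M')\rangle=q-\tfrac12\|f(M)-f(M')\|_F^2>q/2 .$$
For $t>0$, cover $\mathcal K=\{\|M\|_{\rm op}\le t\}$ by finitely many open Frobenius balls of radius $\epsilon$, with centers $M_k$. Let $\psi_k$ be a subordinate continuous partition of unity. The map $M\mapsto-t\sum_k\psi_k(M)f(M_k)$ is continuous and sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $M$, and this point satisfies $\langle M,f(M)\rangle<-tq/2$. Letting $t\to\infty$ contradicts the hypothesis. ∎

*Proof of Corollary 4.4.* Parts 1 and 2 of Theorem 4.3 give the lower bound. If $r\ge1/L$, the upper bound follows from Theorem 4.1 and $\|M\|_*\le qr$. If $r<1/L$, output a uniform element of $\mathrm{St}(d,q)$ that ignores $M$. Its deficit is $\|M\|_*\le qr$. ∎

*Proof of Corollary 4.5.* Each seed is independent of the momentum to which it is applied, so (1) holds conditionally on the past. Under Assumptions 4.1 and 4.2, [1, Theorem 4.1 and Corollary 4.2] give (2) whenever every call uses a data-independent map that is globally $L$-Lipschitz in Frobenius norm. By Theorem 4.1 above, this holds for every realization of the seeds. ∎

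## Appendix E. Limitations and Future Work

The results concern the orthogonalization map. The amplification factors $Y_i$ are those of [1] and can still grow exponentially with the horizon. We ran no experiments, and we do not claim that exact orthogonality improves training.

For $d-q\in\{1,2\}$, the constant in (1) is large, and the Lipschitz bound is proved only in Frobenius norm.

For square matrices, the term $\|M\|_*/q$ is the mean singular value, and Theorem 4.3 shows that it is sharp on multiples of orthogonal matrices. We do not know whether it can be replaced by the smallest singular value for all inputs.
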